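# Quantization-Based Annealing: A Polynomial-Time Approximation Scheme for the Random Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that quantization can make annealing exponentially faster on the traveling salesman problem (TSP) with independent uniform edge weights. We store each weight in $\log_2\log n+O_\varepsilon(1)$ bits, let large weights saturate, and run a blind random 2-opt search while the number of quantization levels grows. From any initial tour, this search returns in polynomial time a tour whose expected length is at most $1+\varepsilon$ times the optimum. With exact weights, simulated annealing under the logarithmic schedule needs $2^{\Omega(n)}$ steps before its current tour is within a constant factor of the optimum, as Manthey and van Rhijn anticipated. If the long edges are made sufficiently more expensive, the quantized search is unaffected, while simulated annealing fails under every schedule and quantum annealing fails under every monotone schedule.

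## 1. Introduction

The TSP has been the standard test of general-purpose global optimization since the introduction of simulated annealing (SA) [13], and it has played the same role for quantum annealing (QA) [12]. SA converges under a logarithmic schedule [11], but this gives no useful bound on its running time. Polynomial-time guarantees are known for problems such as matchings [21] and spanning trees [5], and exponential lower bounds are known for independent sets [2].

Seok and Cho [22] proposed a blind random search that compares quantized objective values and uses more quantization levels as time passes. They argued for its convergence through a Langevin approximation, and observed that it beats SA and QA on planar TSP instances. Their work raises two questions. Can a quantized search approach the global optimum in polynomial time? Can it provably beat annealing?

We answer both questions in the random-link model [14], where the edge weights are independent and uniform. We keep the quantized comparison of [22] and also quantize each edge weight with a finite range. Our main result, Theorem 7, shows that this search is a polynomial-time approximation scheme. Theorems 8–10 give exponential and stretched-exponential lower bounds for annealing with exact weights.

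The gain comes from saturation. A 2-opt move applied to a good tour almost always inserts a very long edge. Saturation lets the search carry such an edge temporarily, so that it performs long exchanges like those of Lin and Kernighan [16] without being programmed to do so.

To our knowledge, no constant-factor guarantee was known for annealing or 2-opt search in this model. Engels and Manthey [7] bounded the ratio of 2-opt by $\tilde O(\sqrt n)$. Frieze [9] obtained the ratio $1+o(1)$ with a specialized algorithm that patches a minimum 2-factor. Cohen-Addad and Mathieu [3] analyzed local search on random planar instances using geometric dissections, which have no counterpart here. Manthey and van Rhijn [18] studied SA in our model near equilibrium and left the nonequilibrium lower bound open. Transforming edge weights is a known heuristic [10].

We use the local stationarity framework of Liu et al. [17], an Edwards–Sokal representation [6], Pósa rotations [19], and a relaxation that charges for missing edges, as in [24]. No diffusion approximation is needed.

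## 2. Preliminaries

### 2.1 Definitions of quantization

**Assumption 1.** The edges of the complete graph on $n$ vertices have independent weights $s_e$, uniform on $[0,n]$. A tour $x$ is the edge set of a Hamilton cycle. Its length is $f(x)=\sum_{e\in x}s_e$, and $f^*=\min_x f(x)$.

This is the usual model on $[0,1]$, scaled by $n$. Wästlund [23] proved that $f^*/n\to2.0415\ldots$ in probability. We write *whp* for "with probability tending to one over the weights."

**Definition 1.** Let $1/q$ and $R$ be positive integers. The quantized weights and the quantized objective with step $q$ and range $R$ are
$$c_e=q\lceil s_e/q\rceil,\qquad f_R(x)=\sum_{e\in x}\min(c_e,R).$$
An edge is *saturated* if $c_e\ge R$.

**Definition 2.** The *dithered comparison* with parameter $\beta$ draws a step $\zeta>0$ with density $\beta^2\zeta e^{-\beta\zeta}$ and an independent uniform $u\in[0,1)$. It accepts a new value $a'$ against the current value $a$ if $\lfloor a'/\zeta+u\rfloor\le\lfloor a/\zeta+u\rfloor$.

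This is the test of [22] on a random grid. The following identity, known from random binning [20], shows that it is the Metropolis rule.

**Theorem 1.** *The dithered comparison accepts with probability $\min(1,e^{-\beta(a'-a)})$.*

### 2.2 The algorithm

A 2-opt move replaces two edges of a tour by reversing a segment. In one *step*, a search idles with probability $1/2$. Otherwise it proposes one of the $n(n-3)/2$ moves uniformly at random and applies the dithered comparison.

> **Algorithm 1: Blind random search with a growing quantization range**
>
> **Parameters:** $q$, $\beta$, integers $\lambda_0$ and $t_0$, and an absolute constant $B$.
>
> 1. Start from any tour. Set $R_0=\lambda_0+\lceil\beta^{-1}\log n\rceil$ and $R_1=\lceil B\log n\rceil$.
> 2. For $R=R_0,R_0+1,\dots,R_1$, draw $t$ uniformly from $\{0,\dots,t_0-1\}$ and make $t$ steps with the objective $f_R$.
> 3. Output the current tour.

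The parameter $\beta$ stays fixed, and we always take $\beta\ge\max(4,1/q)$.

## 3. Analysis of the proposed algorithm

### 3.1 Dynamics at a fixed range

Fix $R$, and let $\pi(x)\propto e^{-\beta f_R(x)}$. For a distribution $\mu$ on tours, with entropy $S(\mu)$ and density $g=\mu/\pi$, define the free energy and the dissipation
$$\Phi_R(\mu)=\mathbb E_\mu f_R-\frac{S(\mu)}\beta,\qquad \mathcal E(\mu)=\sum_{\{x,y\}}\min(\pi(x),\pi(y))\left(\sqrt{g(x)}-\sqrt{g(y)}\right)^2.$$
The sum is over pairs of tours related by a 2-opt move. We do not prove that the search mixes. We use only that its dissipation becomes small.

**Lemma 2.** *Start from $\mu$ and make a number of steps drawn uniformly from $\{0,\dots,t_0-1\}$. The resulting distribution $\bar\mu$ satisfies*
$$\Phi_R(\bar\mu)\le\Phi_R(\mu),\qquad \mathcal E(\bar\mu)\le \frac{n^2}{t_0}\log\frac1{\min_x\pi(x)}.$$
*The same holds for any objective in place of $f_R$.*

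Call a subset $F$ of a tour a *forest*. Thus a forest is a disjoint union of paths or a whole tour. Put $m(F)=n-|F|$. An *end* of $F$ is a vertex of degree at most one, so there are at most $2m(F)$ ends. An edge $e\notin F$ is *addable* if $F+e$ is a forest. Let $\mathcal T(F)$ be the set of tours containing $F$, and put
$$z_e=e^{\beta(R-\min(c_e,R))}-1,\qquad \lambda=R-\beta^{-1}\log n.$$

Given a tour, keep each of its edges independently with probability $z_e/(1+z_e)$. Saturated edges are never kept. This turns $\pi$ and $\mu$ into distributions $\bar\pi$ and $\nu$ on forests. Since $\pi(x)\propto\prod_{e\in x}(1+z_e)$,
$$\bar\pi(F)=\frac{|\mathcal T(F)|}{Z}\prod_{e\in F}z_e,\qquad \nu(F)=\bar\pi(F)h(F),$$
where $Z=\sum_x\prod_{e\in x}(1+z_e)$ and $h(F)$ is the average of $g$ over $\mathcal T(F)$.

**Lemma 3.** *For large $n$, the following hold.*

*(a) If $\bar\pi(F)>0$ and $e$ is addable and unsaturated, then*
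$$\frac{n}{4m(F)}e^{\beta(\lambda-c_e)}\le\frac{\bar\pi(F+e)}{\bar\pi(F)}\le\frac{4n}{m(F)}e^{\beta(\lambda-c_e)}.\tag{1}$$

*(b) Let $d(F)=\sum_{e\text{ addable}}\big(\sqrt{h(F)}-\sqrt{h(F+e)}\big)^2$. Then $\sum_F\bar\pi(F)d(F)\le8n^5\mathcal E(\mu)$.*

*(c) If $\mathcal E(\mu)\le n^{-5}$, then $\Phi_R(\mu)\le\mathbb E_\nu\big[\sum_{e\in F}c_e+\lambda m(F)\big]+2n/\beta$.*

So $\lambda$ acts as the price of a missing edge. Small dissipation forces approximate detailed balance even along exchanges of logarithmic length.

**Definition 3.** A *$\Gamma$-route* is a sequence of forests $F_0,\dots,F_k$, with $k\le n$ and $\bar\pi(F_0)>0$, in which consecutive forests differ by one edge and the following holds. For each $i$ there is an edge set $U_i\supseteq F_0\triangle F_i$, with at most $\Gamma\log n$ edges and at most two components, such that
$$\bar\pi(F_0)\le n^\Gamma\exp\Big(-\sum_{e\in U_i}s_e\Big)\bar\pi(F_i).$$
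A forest $F$ is *regular* if the last forest $G$ of every $\Gamma$-route from $F$ satisfies
$$\nu(F)\le2\nu(G)\,\bar\pi(F)/\bar\pi(G).\tag{2}$$

**Lemma 4.** *For every $\Gamma$ there is $\Gamma'$ such that whp, for all $R$ and $\mu$, we have $\nu(F\text{ is not regular})\le n^{\Gamma'}\mathcal E(\mu)$.*

### 3.2 Convergence in polynomial time

The first stage brings the free energy close to the optimum, although its tours still contain many saturated edges.

**Lemma 5.** *Fix $\eta\in(0,1)$, $q\le\eta$ and $\lambda_0\ge1$. For every sufficiently large $\beta$ there is $A$ such that the following holds whp. If $R=R_0$ and $\mathcal E(\mu)\le n^{-A}$, then $\Phi_R(\mu)\le f^*+8\eta n$.*

Increasing $R$ by one raises the free energy by at most $\mathbb E_\nu m(F)$. The next lemma shows that these increases are summable and that the saturated edges eventually disappear.

**Lemma 6.** *There are absolute constants $\lambda_*$, $B\ge1$ and $C$ with the following property. For all $q$ and $\beta\ge\max(4,1/q)$ there is $A$ such that whp, whenever $\lambda\ge\lambda_*$, $R\le R_1$ and $\mathcal E(\mu)\le n^{-A}$,*
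$$\mathbb E_\nu m(F)\le Cn\lambda^{-4}.$$
*If in addition $R=R_1$, then $\nu(m(F)\ge1)\le n^{-2}$.*

**Theorem 7 (main theorem).** *For every $\varepsilon\in(0,1)$ there are constants $q,\beta,\lambda_0,A$ such that the following holds whp. From every initial tour, Algorithm 1 with $t_0=n^{A+4}$ makes $O(n^{A+4}\log n)$ steps and outputs a tour $x_{\rm out}$ with*
$$\mathbb E f(x_{\rm out})\le(1+\varepsilon)f^*.$$
*With probability at least $1-n^{-2}$, every edge of $x_{\rm out}$ has weight below $R_1$. The expectation and this probability are over the algorithm's randomness.*

## 4. Comparison results

In this section, SA means the steps of Section 2.2 applied to the exact tour length, with inverse temperature $\beta_t$ at time $t$. For weights in $[0,1]$, the next schedule is the classical temperature $a/\log(t+2)$.

**Theorem 8.** *For every $a_0\in(0,1]$ there is $C$ with the following property. Let $a\ge a_0$ and $t\le e^{n/C}$, where both may depend on $n$. Run SA from a uniformly random tour with the schedule $\beta_i=\log(i+2)/(an)$. Then, with probability $1-o(1)$,*
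$$f(x_t)\ge\frac n2\sqrt{\frac{a_0n}{\log(t+2)}}.$$
*In particular, $f(x_t)/f^*\to\infty$ in probability whenever $t=2^{o(n)}$.*

Manthey and van Rhijn [18, Section 6] anticipated this conclusion. Their nonequilibrium bound concerns the expected length, assumes $a\ge n$, and lets the chain mix at each temperature. Theorem 8 is a tail bound without either assumption.

Running SA at low temperatures, such as the one used by Algorithm 1, meets a different obstacle.

**Theorem 9.** *The following holds whp. Start SA from any tour whose edges all have weight at most $n^{1/10}$, and use any schedule with $\beta_t\ge n^{-1/20}$. With probability $1-o(1)$, each tour visited in the first $\exp(n^{1/20}/2)$ steps contains all but $2\sqrt n$ of the initial edges.*

Whp there is a tour with all weights in $[n^{1/10}/2,n^{1/10}]$ [19]. From that tour, the ratio therefore remains of order $n^{1/10}$.

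Algorithm 1 is unaffected when an edge of weight at least $R_1$ becomes more expensive. This gives a separation that holds for every schedule. By QA we mean Schrödinger evolution for time $\tau$ under $-\mathsf A+\xi(t)f$, followed by a measurement of the tour. Here $\mathsf A$ is the adjacency matrix of the 2-opt graph, $f$ acts diagonally, and $\xi\ge0$ is nondecreasing.

**Theorem 10.** *Let $1\le\tau\le2^n$, and multiply every weight above $n^{1/5}$ by $M=n^{12}\tau^2$. Whp the resulting instance has optimum at most $3n$. For schedules and initial states chosen independently of the weights, the following hold.*

1. *Algorithm 1, with the parameters for accuracy $\varepsilon^2$, returns a $(1+\varepsilon)$-optimal tour with probability at least $1-\varepsilon-o(1)$.*
2. *With probability $1-o(1)$, SA visits no tour shorter than $n^{6/5}/100$ within $\tau$ steps. The schedule need not be monotone.*
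3. *With probability $1-o(1)$, QA returns a tour of length at least $n^{6/5}/100$.*

The modified weights are still i.i.d. Even for $\tau=2^n$, the factor $M$ has only $O(n)$ bits.

## 5. Conclusion

A quantizer with a finite, growing range turns blind 2-opt search into an approximation scheme for the random-link TSP. In this form, the advantage of quantization proposed in [22] is a theorem.

The result has three limits. The exponent of the running time depends on $\varepsilon$ and is large. The model is not the planar one used in the experiments of [22]. Finally, our lower bound for *all* schedules uses the modified weights of Theorem 10. For uniform weights we treat only the schedules in Theorems 8 and 9, and the general case remains open.

## Appendix A. Notations

Logarithms are natural unless a base is shown, and $n$ is sufficiently large. For an edge set $U$, we write $s(U)=\sum_{e\in U}s_e$ and $c(U)=\sum_{e\in U}c_e$, and $V(U)$ is its vertex set. A single vertex counts as a connected subgraph with no edges.

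Put $K=50$ and $\kappa=1/(64K)$. Let $N(v)$ be the set of the $K$ nearest neighbors of $v$, and let $r(v)$ be the $K$-th smallest weight at $v$. Write $N(S)=\bigcup_{v\in S}N(v)$.

## Appendix B. Auxiliary lemmas

**Lemma B.1.** *There are absolute constants $C_1$ and $\gamma>0$ such that the following hold whp.*

*(a) For every integer $0\le\ell\le\log^2n$, summing over connected subgraphs $U$ with at most $\ell$ edges,*
$$\sum_U\exp\Big(\frac18\sum_{v\in V(U)}r(v)-\kappa s(U)\Big)\le nC_1^{\ell+1}.$$
*In particular, $\sum_Ue^{-s(U)}\le nC_1^{\ell+1}$.*

*(b) For all $y\ge1$, every vertex set $S$ spans at most $20y|S|$ edges of weight at most $y$.*

*(c) If $|S|\le\gamma n$, then $|N(S)|\ge20|S|$.*

*(d) For each fixed $y$, at least $ne^{-y}/2$ vertices meet no edge of weight at most $y$.*

*(e) For each fixed $L$, at most $\sqrt n$ vertices lie on cycles of length at most $L$ whose weights are all at most $\log^2n$.*

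*(f) We have $f^*\ge n/2$ and $\sum_xe^{-f_{R_1}(x)}\le e^n$.*

*Proof.* (a) Replace $r(v)$ by the larger quantity $r_U(v)$, the $K$-th smallest weight from $v$ to the complement of $V(U)$. These variables are independent of each other and of $s(U)$. Each is stochastically dominated by twice a sum of $K$ unit exponentials, so $\mathbb Ee^{r_U(v)/4}\le2^K$. Also $\mathbb Ee^{-\kappa s_e}\le1/(\kappa n)$. Choosing a spanning tree first, we see that subgraphs on $j\le\ell+1$ vertices contribute in expectation at most
$$\binom njj^{j-2}(\kappa n)^{-(j-1)}\Big(1+\frac1{\kappa n}\Big)^{j^2}2^{Kj}\le2n\Big(\frac{2^Ke}\kappa\Big)^j.$$
For large $C_1$, Markov's inequality bounds the failure probability for a given $\ell$ by $2^{-\ell}$.

For fixed $\ell$, the modified sum also has variance $o(n^2)$. Overlapping pairs $U,U'$ contribute $O(n)$ to the second moment by the same computation. For vertex-disjoint pairs, replacing $r_U$ and $r_{U'}$ by $r_{U\cup U'}$ makes the terms independent and increases their means by a factor $1+o(1)$. Use Chebyshev's inequality for $\ell\le\ell_0$ and Markov's inequality for $\ell>\ell_0$, and then let $\ell_0\to\infty$.

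(b) For integer $y$, the probability that some $j$-set spans $10yj$ such edges is at most $(en/j)^j(ej/20n)^{10yj}$. The sum over $j$ and $y$ is $o(1)$. For real $y$, round up.

(c) A violating set $S$ of size $j$ has $S\cup N(S)\subseteq S'$ for some $S'$ of size $21j\le n/2$. Fix $S$ and $S'$. For $v\in S$, let $t_v$ be the least weight from $v$ to the complement of $S'$. The $t_v$ are independent, and $\mathbb Ee^{t_v/4}\le2$.

Let $Y$ count the edges inside $S'$ that have an endpoint $v\in S$ and weight below $t_v$. A violation forces $Y\ge Kj/2=25j$. Given the $t_v$, the variable $Y$ is a sum of independent indicators with mean at most $(21j/n)\sum_vt_v$. For $\theta=n/(84j)\ge1$, this gives $\mathbb E\theta^Y\le2^j$. The total failure probability is at most
$$\sum_{j\le\gamma n}(en/j)^{22j}\,2^j\,(84j/n)^{25j},$$
which is $o(1)$ for small $\gamma$.

(d) The count has mean $(1+o(1))ne^{-y}$ and variance $O(n)$.

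(e) The expected count is polylogarithmic.

(f) A fixed tour has length at most $n/2$ with probability at most $2^{-n}/n!$. Also $\mathbb E\sum_xe^{-f_{R_1}(x)}\le n!\,(1/n+e^{-R_1})^n\le2^n$. Apply a union bound and Markov's inequality. ∎

Fix a set $W$ of forbidden vertices, and let $ab$ be addable to $F$. A *rotation* at the moving end $a$, with partner $b$, deletes an edge $vv'$ and then adds $av$. We require that $v\in N(a)$, that $v'\notin W$, and that the result is a forest to which $v'b$ is addable. The moving end becomes $v'$.

Suppose $m=m(F)\ge1$, and put $j_m=\lceil\log_2(4n/m)\rceil$. An edge $uu'$ is a *booster* of $(F,W)$ if it arises in the following two phases.

1. Start from an addable edge $ab$ with $a\notin W$. Make at most $j_m$ rotations with partner $b$, reaching the moving end $u$.
2. Start from an addable edge $a'u$ with $a'\notin W$. Make at most $j_m$ rotations with partner $u$, reaching the moving end $u'$.

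The booster is addable to the final forest.

**Lemma B.2.** *If Lemma B.1(c) holds and $|W|\le m/4$, then $(F,W)$ has at least $\gamma^2n^2/2$ boosters.*

*Proof.* Suppose $ab$ is addable to a forest $G$, the vertex $v$ has degree two in $G$, and $av\notin G$. Extend $G+ab$ to a tour and delete $ab$. Let $v'$ precede $v$ on the resulting path from $a$ to $b$. Replacing $vv'$ by $av$ gives a Hamilton path from $v'$ to $b$. Hence $G-vv'+av$ is a forest to which $v'b$ is addable.

Consider either phase, with initial forest $G$. Let $A_i$ be the set of moving ends reachable by at most $i$ rotations. In the first phase there are at least $m$ possible starting ends before excluding $W$, and in the second there are at least $\max(1,m-1)$. So $|A_0|\ge m/4$.

Suppose $|A_i|\le\gamma n$. Discard from $N(A_i)$ the vertices of $A_i$, the $G$-neighbors of $A_i\cup W$, and the ends of $G$. This discards at most $3|A_i|+5m/2\le13|A_i|$ vertices and leaves at least $7|A_i|$.

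No sequence of at most $i$ rotations changes an edge at a remaining vertex $v$, because the first such change would put $v$ or a $G$-neighbor of $v$ in $A_i$. By the first paragraph, a $G$-neighbor of $v$ belongs to $A_{i+1}$. Therefore $|A_{i+1}|\ge7|A_i|/2$.

Each phase thus reaches at least $\gamma n$ vertices, which gives $\gamma^2n^2$ ordered pairs. ∎

The next proof uses a union bound over sparse subgraphs, as in [15].

**Lemma B.3.** *There is an absolute constant $D_0$ such that the following holds whp. For every integer $D\in[D_0,\log^2n]$, every forest with $m(F)\ge1$ and $s(F)\le nD^6$, and every $W$ with $|W|\le m(F)/4$, at least $n$ boosters of $(F,W)$ have weight at most $D$.*

*Proof.* The boosters are determined by the triple $(F,N,W)$. Let $E_0$ consist of $F$ and the edges $vw$ with $w\in N(v)$. Then $|E_0|\le(K+1)n$. Lemma B.1(a) with $\ell=0$ gives $\sum_vr(v)\le8C_1n$, so $s(E_0)\le2nD^6$ when $D_0$ is large.

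Now sum over all deterministic candidates for the triple. Each set $E_0$ of $j$ edges arises from at most $2^n8^j$ triples. Since $\mathbb Ee^{-s_e/D^6}\le D^6/n$, the expected number of triples with $s(E_0)\le2nD^6$ is at most
$$2^ne^{2n}\sum_{j\le(K+1)n}\frac{(n^2/2)^j}{j!}\Big(\frac{8D^6}n\Big)^j\le e^{7n}D^{6(K+1)n}.$$
If a fixed triple has $\gamma^2n^2/2$ boosters, at least $\gamma^2n^2/4$ of them lie outside $E_0$. Their weights are independent of $s(E_0)$. By Chernoff's bound, fewer than $n$ of them have weight at most $D$ with probability at most $e^{-\gamma^2nD/32}$. For large $D_0$, the product of the two bounds is at most $e^{-n}$. Sum over $D$ and apply Lemma B.2. ∎

## Appendix C. Proof of the theorem in Section 2

### C.1 Proof of Theorem 1

If $\Delta=a'-a\le0$, the comparison accepts. If $\Delta>0$, it accepts exactly when both values lie in one cell. This has probability
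$$\int_\Delta^\infty\Big(1-\frac\Delta\zeta\Big)\beta^2\zeta e^{-\beta\zeta}\,d\zeta=e^{-\beta\Delta}.\qquad∎$$

## Appendix D. Proofs of the lemmas and the theorem in Section 3

### D.1 Proof of Lemma 2

This is the standard entropy argument; compare [17]. The transition matrix $P$ is reversible, and $\pi(x)P(x,y)=\min(\pi(x),\pi(y))/(n(n-3))$ for neighboring tours.

Write $\operatorname{Ent}(g)=\mathbb E[g\log(g/\mathbb Eg)]$. The inequality $g\log g\ge2(g-\sqrt g)$, applied after normalizing $\mathbb Eg=1$, gives $\operatorname{Ent}(g)\ge\operatorname{Var}(\sqrt g)$. Since $P(x,x)\ge1/2$,
$$\begin{aligned}\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu P\|\pi)&=\sum_x\pi(x)\operatorname{Ent}_{P(x,\cdot)}(g)\\&\ge\frac12\sum_{x,y}\pi(x)P(x,y)\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2\ge\frac{\mathcal E(\mu)}{n^2}.\end{aligned}$$
Sum over $t_0$ steps, and use the convexity of $\mathcal E$ and of KL. To finish, note that $\mathrm{KL}(\mu\|\pi)\le\log(1/\min\pi)$ and that $\beta\Phi_R(\mu)-\mathrm{KL}(\mu\|\pi)$ does not depend on $\mu$. ∎

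### D.2 Proof of Lemma 3

(a) Suppose $m=m(F)\ge1$, and let $m'$ of the components of $F$ contain an edge. Then $|\mathcal T(F)|=2^{m'-1}(m-1)!$. Hence
$$m/4\le|\mathcal T(F)|/|\mathcal T(F+e)|\le2m.$$
An unsaturated edge has $R-c_e\ge q\ge1/\beta$, so $\frac12e^{\beta(R-c_e)}\le z_e\le e^{\beta(R-c_e)}$. Now use $e^{\beta R}=ne^{\beta\lambda}$.

(b) Put $\phi=\sqrt g$, and let $\operatorname{Var}_F$ denote the variance under the uniform distribution on $\mathcal T(F)$. For $m\ge1$, order and orient the $m$ components uniformly at random, giving single vertices a formal orientation. Concatenating them yields a uniform tour in $\mathcal T(F)$.

Every signed permutation is a product of at most $2m$ signed reversals. Each reversal preserves the uniform distribution, and it induces either a 2-opt move within $\mathcal T(F)$ or no change of the tour. Write the variance as half the mean squared difference between two independent samples. The triangle inequality in $L^2$ then gives
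$$\operatorname{Var}_F\phi\le\frac{2n^2}{|\mathcal T(F)|}\sum_{\substack{x,y\in\mathcal T(F)\\ \text{neighbors}}}(\phi(x)-\phi(y))^2.$$
We also have $Z^{-1}\sum_{F\subseteq x\cap y}\prod_{e\in F}z_e\le\min(\pi(x),\pi(y))$. Therefore
$$\sum_F\bar\pi(F)\operatorname{Var}_F\phi\le4n^2\mathcal E(\mu).\tag{3}$$

Let $\bar\phi$ be the mean of $\phi$ on $\mathcal T(F)$. Then $|\sqrt{h(F)}-\bar\phi|\le\sqrt{\operatorname{Var}_F\phi}$. Since $|\mathcal T(F+e)|\ge|\mathcal T(F)|/(2n)$, also $|\sqrt{h(F+e)}-\bar\phi|\le\sqrt{2n\operatorname{Var}_F\phi}$. Thus $d(F)\le2n^3\operatorname{Var}_F\phi$, and (b) follows.

(c) The uniform distribution on $k$ points satisfies $\operatorname{Ent}(\phi^2)\le(2+\log k)\operatorname{Var}\phi$ [4, Theorem A.1]. Together with (3), this gives
$$\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\nu\|\bar\pi)+\sum_F\bar\pi(F)\operatorname{Ent}_F(g)\le\mathbb E_\nu[-\log\bar\pi(F)]+1.$$
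Moreover $\beta\Phi_R(\mu)=\mathrm{KL}(\mu\|\pi)+\beta Rn-\log Z$. From $m!\ge n^me^{-n}$ we get $\log|\mathcal T(F)|\ge m\log n-n-\log(2n)$. Substituting this and $z_e\ge\frac12e^{\beta(R-c_e)}$ proves (c). ∎

### D.3 Proof of Lemma 4

If $F$ is not regular, some route from $F$ ends at a forest $F'$ with $h(F')<h(F)/2$. Hence
$$h(F)\le12\big(\sqrt{h(F)}-\sqrt{h(F')}\big)^2\le12n^2\sum_Gd(G),$$
where $G$ ranges over the forests on that route.

Now fix $G$. A set $U\supseteq F\triangle G$ leaves at most $2^{|U|}$ choices of $F$. By Definition 3 and Lemma B.1(a), the forests $F$ having a route through $G$ have total $\bar\pi$-mass at most
$$n^\Gamma\,2^{\Gamma\log n}\big(nC_1^{\Gamma\log n+1}\big)^2\,\bar\pi(G).$$
Multiply the first inequality by $\bar\pi(F)$, sum over irregular $F$, and apply Lemma 3(b). ∎

### D.4 Two estimates used at every stage

We choose $\Gamma$ large enough that all the routes below are $\Gamma$-routes. This choice is independent of $n$ and $R\le R_1$. We then choose an integer $A\ge5$ such that irregular forests have probability at most $n^{-4}$. In D.4–D.6, expectations and probabilities refer to $\nu$.

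By (1), deleting one edge is a route. So (2) gives, for every $\psi\ge0$,
$$\mathbb E\Big[1_{\rm regular}\sum_{e\in F}\psi(F,e)\Big]\le\sum_{G:\,m(G)\ge1}\nu(G)\frac{8n}{m(G)}\sum_{e\text{ addable to }G}\psi(G+e,e)\,e^{\beta(\lambda-c_e)}.\tag{4}$$

Call $e$ *heavy* if $c_e>\lambda+1$, and let $H(F)$ be the sum of $c_e$ over the heavy edges of $F$. Addable edges join ends. By Lemma B.1(b), at most $40(\lambda+j+1)m(G)$ of them have $c_e\in(\lambda+j,\lambda+j+1]$. Applying (4) with $\psi=c_e1_{e\text{ heavy}}$ gives
$$\mathbb EH\le320n\sum_{j\ge1}(\lambda+j+1)^2e^{-\beta j}+1\le C'n\lambda^2e^{-\beta}+1,\tag{5}$$
where $C'$ is absolute and the final term covers irregular forests.

### D.5 Proof of Lemma 5

Here $\lambda\in[\lambda_0,\lambda_0+1)$. Put $\delta=e^{-\lambda_0-2}/4$ and $k=\lceil(\lambda_0+1)/\eta\rceil$. We will choose $\beta$ large, and then an integer $L$ large.

*There are many components.* By Lemma B.1(d), at least $2\delta n$ vertices meet only heavy edges. If $m(F)<\delta n$, at least $\delta n$ of these vertices are not isolated in $F$, so $H\ge\delta n$. Hence
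$$\Pr(m(F)<\delta n)\le\mathbb EH/(\delta n).\tag{6}$$
Let $\mathcal G$ be the event that $F$ is regular and $m(F)\ge\delta n$.

*Most vertices lie in short components.* Call a component *long* if it has more than $4L$ vertices, and let $Y$ count the vertices in long components. Let $\psi(F,e)$ be the indicator that $m(F)\ge\delta n$, that $e$ is not heavy, and that deleting $e$ leaves at least $L$ vertices on each side. On $\mathcal G$ we have $Y\le2\sum_{e\in F}\psi(F,e)+H$.

In any forest, the components with at least $L$ vertices have at most $2n/L$ ends in total. So (4) and Lemma B.1(b) give
$$\mathbb E[Y1_{\mathcal G}]\le\frac{640(\lambda+1)e^{\beta\lambda}}{\delta L}\,n+\mathbb EH.\tag{7}$$

*Comparison with an optimal tour.* Put $\operatorname{val}(U)=\sum_{e\in U}(\lambda-c_e)$, so that $c(F)+\lambda m(F)=\lambda n-\operatorname{val}(F)$. Let $F^*$ consist of the edges of an optimal tour that have $c_e\le\lambda$. Then $\operatorname{val}(F^*)\ge\lambda n-f^*-qn$.

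Assume $\mathcal G$. At each vertex, pair as many edges of $F\setminus F^*$ with edges of $F^*\setminus F$ as possible. This splits $F\triangle F^*$ into alternating trails. Discard every $k$-th $F^*$-edge on each trail. What remains is a collection of at most $2n$ connected *pieces*, each with at most $4k$ edges.

For a piece $U$, let $\operatorname{gain}(U)=\operatorname{val}(F\triangle U)-\operatorname{val}(F)$. The discarded edges have total value at most $\lambda n/k\le\eta n$. Therefore
$$c(F)+\lambda m(F)\le f^*+2\eta n+\sum_U\operatorname{gain}(U).\tag{8}$$

The graph $F\triangle U$ has maximum degree at most two. Indeed, an added edge that is paired at $v$ has its partner in $U$, and the number of unpaired $F^*$-edges at $v$ is $(\deg_{F^*}v-\deg_Fv)_+$.

Call a piece *clean* if it has no heavy edge, meets no long component, and meets no cycle of length at most $20kL$ with all weights below $R$. For a clean piece, $F\triangle U$ is a forest. Any cycle in it would meet $U$ and lie within the components of $F$ touched by $U$, and those have at most $20kL$ vertices in total.

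The gain of a piece is at most $4k\lambda$ plus the weight of its heavy edges. Each vertex lies in at most four pieces. By Lemma B.1(e), the unclean pieces have total gain at most
$$H+4k\lambda\,(H+4Y+4\sqrt n).\tag{9}$$
The clean pieces with gain at most $\eta$ contribute at most $2\eta n$.

Consider a clean piece with gain above $\eta$. Delete the edges of $U\cap F$ and then add those of $U\setminus F$. Throughout, $m\ge\delta n/2$. By (1), this is a route, with $U_i=U$, and
$$\bar\pi(F)/\bar\pi(F\triangle U)\le(8/\delta)^{4k}e^{-\beta\eta}.$$
By Lemma B.1(a), there are at most $nC_1^{4k+1}e^{4k(\lambda+1)}$ connected sets of at most $4k$ non-heavy edges. For each fixed $U$, the map $F\mapsto F\triangle U$ is injective. So (2) bounds the expected total gain of these pieces, on $\mathcal G$, by
$$8k\lambda\,(8/\delta)^{4k}\,C_1^{4k+1}\,e^{4k(\lambda+1)}\,e^{-\beta\eta}\,n.\tag{10}$$

*Choice of constants.* Outside $\mathcal G$, use $c(F)+\lambda m(F)\le(\lambda+1)n+H$. Choose $\beta$ large, then $L$ large, then $n$ large. By (5)–(7), the expected contributions of $\mathcal G^c$, (9) and (10) total at most $2\eta n$. Thus $\mathbb E[c(F)+\lambda m(F)]\le f^*+6\eta n$. Lemma 3(c) and $1/\beta\le\eta$ complete the proof. ∎

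### D.6 Proof of Lemma 6

Choose $C_2$ such that $(\ell+1)C_1^{\ell+1}e^{-C_2\ell}\le e^{-\ell}/4$ for all $\ell\ge1$. Put
$$\ell=\lceil7c_0\lambda\rceil,\qquad D=\lfloor\lambda/8\rfloor.$$
Choose $c_0\in(0,1)$ small and then $\lambda_*$ large, so that for all $\lambda\ge\lambda_*$,
$$D\ge D_0,\qquad c_0\lambda\ge13,\qquad(32KC_2+1)\ell\le\lambda/4,\qquad2\ell\,8^\ell C_1^{\ell+1}\le e^\lambda.\tag{11}$$
Set $B=1+3/c_0$. All these constants are absolute.

Call a connected subgraph $U$ with at most $\ell$ edges *wild* if $\frac18\sum_{v\in V(U)}r(v)>C_2\ell+\kappa s(U)$. Let $W$ be the set of vertices of wild subgraphs. Lemma B.1(a) gives $|W|\le ne^{-c_0\lambda}/4$.

Let $\mathcal A$ be the set of regular forests with $m(F)\ge ne^{-c_0\lambda}$ and $s(F)\le nD^6$. We will show that $\nu(\mathcal A)\le e^{-\lambda}$.

*Constructing routes.* Take $F\in\mathcal A$ with $\nu(F)>0$. By Lemma B.3, it has $n$ boosters of weight at most $D$. For each booster, perform its two phases of rotations and then add it. This gives a sequence $F=F_0,F_1,\dots,G$ with at most $4j_m+1\le\ell$ steps. Every added edge is unsaturated, because each moving end $a\notin W$ has $r(a)\le8C_2\ell\le\lambda/4$.

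Let $U_i$ be the set of edges changed in the first $i$ steps, and let $U_i^+$ be those added at least once in these steps. The edges changed within one phase form a walk that starts outside $W$. They therefore form a connected subgraph that is not wild. Thus $U_i$ has at most two components, and the final set $U$ is connected by the booster. Each vertex $a$ supplies at most $K$ distinct rotation edges, each of weight at most $r(a)$. Hence
$$s(U_i^+)\le D+16K\big(C_2\ell+\kappa s(U_i)\big)=D+16KC_2\ell+s(U_i)/4.$$
The edges of $U_i\setminus U_i^+$ lie in $F\setminus F_i$. By (11),
$$c(F_i)-c(F)\le\ell+2s(U_i^+)-s(U_i)\le\lambda/2-s(U_i)/2.$$

Multiply the inequalities (1) along the sequence. Within each rotation, the factors $ne^{\beta\lambda}/(m+1)$ cancel. Since $\beta\ge4$, we obtain
$$\frac{\bar\pi(F)}{\bar\pi(F_i)}\le4^\ell\,n\,e^{3\beta\lambda/2-s(U_i)},\qquad\frac{\bar\pi(F)}{\bar\pi(G)}\le4^\ell e^{-\beta\lambda/2-s(U)}.$$
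As $\lambda\le R_1=O(\log n)$, the first bound shows that the sequence is a route.

*Counting routes.* Given $G$ and $U$, there are at most $2^\ell$ choices of $F$ and at most $\ell$ choices of the booster. Summing (2) over all the routes and using Lemma B.1(a) gives
$$n\,\nu(\mathcal A)\le2\ell\,8^\ell e^{-\beta\lambda/2}\sum_Ue^{-s(U)}\le ne^{-\lambda}.$$

By (5), $\mathbb Es(F)\le(\lambda+1)n+\mathbb EH=O(n\lambda^2)$. Hence $\Pr(s(F)>nD^6)=O(\lambda^{-4})$, with absolute constants. Therefore
$$\mathbb Em(F)\le n\big(e^{-c_0\lambda}+e^{-\lambda}+O(\lambda^{-4})+n^{-4}\big)\le Cn\lambda^{-4}.$$

If $R=R_1$, then $\lambda\ge(3/c_0)\log n$. So $ne^{-c_0\lambda}<1$, and $s(F)\le nR\le nD^6$ holds almost surely. Thus $\nu(m(F)\ge1)\le e^{-\lambda}+n^{-4}\le n^{-2}$. ∎

### D.7 Proof of Theorem 7

Put $\eta=\varepsilon/50$ and $q=1/\lceil1/\eta\rceil$. Choose an integer $\lambda_0\ge\lambda_*$ with $C\sum_{j\ge0}(\lambda_0+j)^{-4}\le\eta$. Then choose $\beta$ and $A$ as in Lemmas 5 and 6.

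Let $\mu_R$ be the distribution after stage $R$. Since $\log(1/\min\pi)\le n\log n+\beta Rn\le n^2$, Lemma 2 gives $\mathcal E(\mu_R)\le n^{-A}$ at every stage.

The difference $f_{R+1}(x)-f_R(x)$ is at most the number of saturated edges of $x$. That number is at most $m(F)$ for the forest sampled from $x$. By Lemmas 2 and 6,
$$\Phi_{R+1}(\mu_{R+1})\le\Phi_{R+1}(\mu_R)\le\Phi_R(\mu_R)+Cn(\lambda_0+R-R_0)^{-4}.$$
Summing these inequalities and using Lemma 5 gives $\Phi_{R_1}(\mu_{R_1})\le f^*+9\eta n$.

Gibbs' inequality and Lemma B.1(f) give
$$S(\mu_{R_1})\le\mathbb Ef_{R_1}+\log\sum_xe^{-f_{R_1}(x)}\le\mathbb Ef_{R_1}+n.$$
Since $1/\beta\le\eta$ and $f^*\ge n/2$,
$$\mathbb Ef_{R_1}(x_{\rm out})\le\frac{f^*+10\eta n}{1-\eta}\le(1+\varepsilon/2)f^*.$$
By Lemma 6, the output has no saturated edge with probability at least $1-n^{-2}$. In that case $f\le f_{R_1}$. In all cases $f\le n^2$, so $\mathbb Ef(x_{\rm out})\le(1+\varepsilon/2)f^*+1\le(1+\varepsilon)f^*$. ∎

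## Appendix E. Proofs of the theorems in Section 4

### E.1 Proof of Theorem 8

The constant $C$ is chosen in the second case.

**Case 1: $t\le n^C$.** Call an edge *short* if its weight is at most $n^{2/3}$. Whp there are at most $n^{5/3}$ short edges. Each is inserted by at most two moves, so a step inserts a short edge with probability at most $3n^{-1/3}$.

Fix a tour and a set of at least $n/4$ of its edges. At least $n^2/100$ moves delete two edges of this set and have pairwise disjoint inserted edges. By Chernoff's bound, at least $n^2/(400\log^2n)$ of them insert two weights in $(n^{2/3},n/\log n]$, except with probability $e^{-\Omega(n^2/\log^2n)}$. So whp this holds for all $n!\,2^n$ choices. Such a move is accepted with probability at least $e^{-4C/a_0}$.

Let $Y_i$ count the short edges of $x_i$. When $Y_i\ge n/4$, the preceding estimates show that $2^{Y_i}$ has nonpositive drift. With probability $1-o(1)$ we have $Y_0<n/4$, and given this, $\mathbb E2^{Y_t}\le(t+1)2^{n/4+2}$. Hence $Y_t<n/2$ with probability $1-o(1)$. Then $f(x_t)\ge n^{5/3}/2$, which suffices.

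**Case 2: $n^C<t\le e^{n/C}$.** Put
$$\Lambda=\log(t+2),\qquad T=\Big\lfloor\frac{a_0n}\Lambda\Big\rfloor,\qquad\ell=\Big\lfloor\frac\Lambda{100\log T}\Big\rfloor,\qquad\alpha=\frac{a_0}{2400},\qquad\gamma_1=\frac{\alpha^6}{25}.$$
Then $\beta_t\le1/T$. By taking $C$ large, we ensure that $T$ exceeds any required constant and that $\ell\le\gamma_1n/4$. Call a tour *cheap* if $f(x)\le n\sqrt T$. We must show that $x_t$ is cheap with probability $o(1)$.

*Reduction to small dissipation.* Let $P$, $\pi$ and $\mathcal E$ refer to the objective $f$ at the inverse temperature $\beta_t$. Replace the last $r=\lceil t^{1/3}\rceil$ transitions by $P$. This changes the law of $x_t$ by $O(r^2/(a_0t))=o(1)$ in total variation.

Next append a uniformly random number of steps, fewer than $\lceil t^{1/12}\rceil$. The number of non-idle steps is binomial, so this changes the law by $O(t^{1/12}/\sqrt r)=o(1)$. By Lemma 2, the resulting law $\bar\mu$ satisfies $\mathcal E(\bar\mu)\le2n^4t^{-1/12}$.

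*Many paths leave each cheap tour.* Call an edge *light* if its weight is at most $20\sqrt T$. By Lemma B.1(b), at most $n/20$ vertices meet more than $d_0=16000\sqrt T$ light edges. A cheap tour $x$ has at most $n/20$ edges that are not light. It therefore contains at least $n/5$ disjoint triples of consecutive vertices whose two edges are light and whose vertices each meet at most $d_0$ light edges.

Split these triples into two halves. Whp there is an edge $zz'$ in a triple of the first half, and a family $\mathcal S$ of at least $\gamma_1n$ triples in the second half, such that all edges between $\{z,z'\}$ and $\mathcal S$ have weight at most $\alpha n$. Indeed, for any fixed family of triples, these conditions for different pairs of triples are independent and have probability $\alpha^6$. Chernoff's bound gives failure probability $e^{-\Omega(n^2)}$, which permits a union bound over all tours and families.

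Delete $zz'$ to obtain a Hamilton path, and keep the end $z$ fixed. Rotate the other end successively about the middle vertices $v_0,\dots,v_\ell$ of distinct triples in $\mathcal S$. The $i$-th rotation joins the current end to $v_i$ and deletes an edge $v_iu_i$ of that triple. If we close each path into a tour, each rotation is a 2-opt move. Call the sequence *admissible* if $s_{u_{i-1}v_i}\le T$ for $1\le i\le\ell$.

We claim that $x$ has at least $\frac12(T/C_3)^\ell$ admissible sequences, where $C_3$ depends only on $a_0$. Put $b=\lceil\gamma_1n/4\rceil$. By Chernoff's bound, whp any two disjoint $b$-sets are joined by at least $b^2T/(2n)$ edges of weight at most $T$. Retain each such edge independently with probability $C_3/T$. For large $C_3$, with probability at least $1/2$, every two disjoint $b$-sets are joined by a retained edge.

On this event, run a depth-first search on $\mathcal S$, as in [1]. The stack determines a sequence of rotations, and hence a current end. Push an unvisited triple if a retained edge joins its middle vertex to this end, and otherwise pop. If the stack is empty, push any unvisited triple. When exactly $b$ triples have been popped, their ends have no retained edges to the middles of unvisited triples, so fewer than $b$ triples are unvisited. The stack then has at least $\gamma_1n-2b\ge\ell+1$ triples.

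So some admissible sequence survives with probability at least $1/2$. Each survives with probability $(C_3/T)^\ell$, which proves the claim.

*Few paths enter each tour.* A sequence can be undone from its last tour by specifying the ordered closing edge and then one light edge at each successive end. So a given tour arises after the rotation about $v_i$ from at most $2nd_0^{\,i+1}$ pairs of a cheap tour and an initial part of a sequence.

Every tour $y$ along an admissible sequence from $x$ has $f(y)\le f(x)+2\alpha n+\ell T$. Hence $\pi(x)\le e^{\Lambda/600+\ell}\pi(y)$. With $g=\bar\mu/\pi$ and $y$ the last tour,
$$g(x)\le2g(y)+2(\ell+1)\sum_{\text{moves }y'y''}\big(\sqrt{g(y')}-\sqrt{g(y'')}\big)^2.$$
Multiply by $\pi(x)$, average over admissible sequences, and sum over cheap $x$. This gives
$$\bar\mu(\text{cheap})\le8n\,e^{\Lambda/600+\ell}\,d_0^{\,\ell+1}\Big[(C_3/T)^\ell+(\ell+1)^2\mathcal E(\bar\mu)\Big].$$
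For large $T$ we have $ed_0C_3/T\le T^{-1/3}$ and $ed_0\le T\le n$. Also $e^{\Lambda/100}/n\le T^\ell\le e^{\Lambda/100}$. So the right side is at most
$$8n^3e^{-\Lambda/600}+16n^8e^{\Lambda/80}\,t^{-1/12},$$
which is $o(1)$ for large $C$. ∎

### E.2 Proof of Theorem 9

Put $b=n^{1/10}$. By first moment estimates, whp the edges of weight at most $7b$ form at most $\sqrt n$ four-cycles, and these cycles are vertex-disjoint. With probability $1-o(1)$, no move increasing the length by more than $b$ is accepted within the stated time.

We show by induction that the tour differs from the initial one only by exchanges along these four-cycles, and that its weights are at most $3b$. An accepted move deletes weight at most $6b$ and inserts weight at most $7b$, so it uses one of these cycles. It either undoes an earlier exchange, or deletes two initial edges and inserts total weight at most $3b$. ∎

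### E.3 Proof of Theorem 10

Since $R_1<n^{1/5}$, Algorithm 1 behaves identically on the original and modified instances. An output with no saturated edge has the same length in both, and the modified optimum is at least $f^*$. Part 1 follows from Theorem 7 and Markov's inequality applied to $f(x_{\rm out})-f^*$. The bound $3n$ follows from Theorem 7 and [23].

Call an unmultiplied edge *free*. Call it *hidden* if it lies on no four-cycle of free edges. Whp at most $n/4$ free edges are not hidden. Whp, every four-cycle containing a multiplied edge also has the following property: the alternating sum of the original weights of its multiplied edges has absolute value at least $n^{-4}$. Indeed, each of fewer than $n^4$ cycles fails with probability $O(n^{-5})$.

Condition on the set of free edges and on all weights that are not hidden. The hidden weights remain independent and uniform on $[0,n^{1/5}]$. Whatever their values, a move involving a multiplied edge changes the length by at least $\Delta_0=n^8\tau^2/2$ in absolute value, with a fixed sign. The other moves involve no hidden edge.

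A tour shorter than $n^{6/5}/100$ uses only free edges, and hence at least $k=\lceil n/2\rceil$ hidden ones. So any tour chosen independently of the hidden weights is this short with probability at most
$$(n/100)^k/k!\le4^{-n}.\tag{12}$$

*Simulated annealing.* Compare SA with the chain in which the hidden weights are zero. For $y,y'>0$ and $\beta\ge0$,
$$|e^{-\beta y}-e^{-\beta y'}|\le|y-y'|/\min(y,y').$$
The two chains can therefore be coupled for $\tau$ steps with failure probability at most $4n^{1/5}\tau/\Delta_0=o(1)$. The second chain is independent of the hidden weights. Apply (12) to its at most $2^n+1$ tours.

*Quantum annealing.* Write the modified length as $f_0+f_1$, where $f_1$ is the contribution of the hidden edges. Write $\mathsf A=\mathsf A_0+\mathsf A_1$, where $\mathsf A_1$ contains the moves involving a multiplied edge. Put $\xi_1=1/(\tau n^3)$, and choose $t_1\in[0,\tau]$ so that $\xi\le\xi_1$ before $t_1$ and $\xi\ge\xi_1$ afterwards.

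Before $t_1$, omitting $f_1$ changes the state by at most $\tau\xi_1n^{6/5}=o(1)$ in norm.

After $t_1$, we omit $\mathsf A_1$. To bound the error, pass to the interaction picture of the diagonal term. There $-\mathsf A_j$ becomes a matrix $V_j(t)$ with entries $-e^{i\Theta(t)\Delta}$, where $\Theta(t)=\int_{t_1}^t\xi$ and $\Delta$ is the change in length.

Van der Corput's estimate [8, Section 2.6] states that $|\int e^{i\varphi}|\le3/\inf|\varphi'|$ when $\varphi'$ is monotone and of constant sign. Taking row sums gives
$$\Big\|\int_{t_1}^tV_1\Big\|\le\sigma:=\frac{3n^2}{\xi_1\Delta_0}=\frac6{n^3\tau}.$$
Let $\mathsf U$ and $\mathsf U_0$ be the propagators of $V_0+V_1$ and $V_0$. Both generators have norm at most $n^2$. Integrating by parts in $\mathsf U_0^*\mathsf U-I=-i\int\mathsf U_0^*V_1\mathsf U$ gives
$$\|\mathsf U-\mathsf U_0\|\le\sigma(1+2n^2\tau)=o(1).$$

Finally, $f_1$ commutes with $\mathsf A_0$ and $f_0$. After the two omissions it contributes only a diagonal phase, so the measured tour is independent of the hidden weights. Part 3 follows from (12). ∎
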